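# Exponentially accurate transformations of quantum dichotomies: a sharp criterion and error exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum dichotomy is a pair of finite-dimensional states, the second of which we take to be invertible. Buscemi, Sutter and Tomamichel showed that if the relative entropy strictly decreases, then $n$ copies of one dichotomy can be turned into $n$ copies of another, exactly on the second state and with exponentially small error on the first. We sharpen this in two ways. First, we find the necessary and sufficient condition for exponential accuracy. At equal relative entropies, either single copies are exactly interconvertible, or the error is eventually at least $n^{-k}$, where $k$ depends only on the dimensions. Second, we give an explicit achievable error exponent for arbitrary sequences of dichotomies. For tensor powers with a pure first target state, we determine the exact exponent in purified distance whenever an explicit inequality holds, apart from one boundary case. The inequality holds for all commuting inputs and for open sets of non-commuting inputs. The exact exponent involves the geometric Rényi divergence of the input.

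## 1 Introduction

The comparison of statistical experiments, going back to Blackwell [2], asks when one pair of distributions can be processed into another. Its quantum version asks for a channel that takes a pair of states $(\rho_1,\sigma_1)$ to a pair $(\rho_2,\sigma_2)$. In thermodynamics the $\sigma_i$ are Gibbs states. It is then natural to require $\sigma_1\mapsto\sigma_2$ exactly and to tolerate an error in $\rho_1\mapsto\rho_2$.

Building on work of Matsumoto [3], Buscemi, Sutter and Tomamichel proved that the error on many copies decays exponentially if $D(\rho_1\|\sigma_1)>D(\rho_2\|\sigma_2)$ [1, Theorem 3.4]. Their theorem also covers sequences that are not tensor powers. If the inequality is reversed, the error tends to one [1, Theorem 3.6]; see also [4]. They left open both the case of equal relative entropies and the optimal exponents.

Berta and Yao have since found the strong converse exponent in purified distance [6]. Less is known about the error exponent. When one of the two pairs is a pure state together with a commuting state, the problem reduces to the quantum Hoeffding bound [8] or to smoothing of the max-relative entropy [7]; see also [9]. Lipka-Bartosik *et al.* [5] gave achievability bounds in trace distance for commuting targets, which match their converse when the input also commutes. At equal relative entropies, the error can vanish even between inequivalent commuting pairs [5, 10].

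We first describe our result on the case of equality. Such a vanishing error can never be superpolynomially small (Theorem 3.7). Hence, for tensor powers, exponential accuracy is possible *if and only if* the relative entropy strictly decreases or a single copy can be transformed exactly.

We also study the exponent for non-commuting targets. We replace the single test used in [1] by a coherent superposition of tests, some of which are non-orthogonal projections. For tensor powers with $\rho_2$ pure, and under the hypotheses of Theorem 3.5, the exact exponent in purified distance is
$$\frac12\sup_{s>0}\,s\Big[\hat D_{\frac1{1+s}}(\rho_1\|\sigma_1)-\tilde D_{1+s}(\rho_2\|\sigma_2)\Big],$$
where $\hat D$ is the geometric and $\tilde D$ the sandwiched Rényi divergence. With the Petz divergence in place of $\hat D$, this exponent is achievable for all pairs, and in regularized form for all sequences (Theorem 3.3).

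Section 2 collects the tools. Section 3 proves the one-shot bounds, the exponents and the sharp criterion, in that order. Section 4 treats rates, Section 5 gives thermodynamic consequences, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Notation

All spaces are finite-dimensional, and all states called $\sigma$ are invertible. We write $\log$ for the binary logarithm, $\|\cdot\|$ for the operator norm (the Euclidean norm for vectors), and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Powers and logarithms of a state are taken on its support. For $s>0$ we put $u_s=s/(1+s)$.

The fidelity is $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1^2$, the purified distance is $P=\sqrt{1-F}$, and $T$ is the trace distance. The optimal error is
$$\varepsilon=\min\{P(\mathcal E(\rho_1),\rho_2):\ \mathcal E\text{ a channel with }\mathcal E(\sigma_1)=\sigma_2\}.$$
For tensor powers or other sequences we write $\varepsilon_n$. Since $T\le P\le\sqrt{2T}$, our achievability bounds and the results of Section 3.3 also hold for $T$.

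We use a standard completion (cf. [23]). Let $\mathcal F$ be completely positive and trace non-increasing, with $\mathcal F(\sigma_1)\le\sigma_2$. Let $\tau$ be the state proportional to $\sigma_2-\mathcal F(\sigma_1)$, or any state if this difference vanishes. Then
$$\mathcal E(X)=\mathcal F(X)+\big(\operatorname{tr}X-\operatorname{tr}\mathcal F(X)\big)\tau \tag{1}$$
is a channel with $\mathcal E(\sigma_1)=\sigma_2$ and $\mathcal E(\rho_1)\ge\mathcal F(\rho_1)$.

### 2.2 Divergences and operator inequalities

The Petz, sandwiched and geometric Rényi divergences $\bar D_\alpha$, $\tilde D_\alpha$ and $\hat D_\alpha$ are $\frac1{\alpha-1}\log$ of
$$\operatorname{tr}\rho^\alpha\sigma^{1-\alpha},\qquad \operatorname{tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha,\qquad \operatorname{tr}\sigma\big(\sigma^{-1/2}\rho\,\sigma^{-1/2}\big)^\alpha,$$
respectively. They are continuous and non-decreasing in $\alpha$, and they coincide for commuting states. The first two tend to the relative entropy $D$ as $\alpha\to1$. We define $\hat D_0$ and $D_{\max}=\tilde D_\infty$ as limits. A superscript $(i)$ means evaluation at $(\rho_i,\sigma_i)$. For a pure state,
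$$\langle\xi|\sigma^{-u_s}|\xi\rangle=2^{u_s\tilde D_{1+s}(\xi\|\sigma)}. \tag{2}$$

Let $S$ be an invertible matrix for which both $S^{-1}\rho(S^{-1})^*$ and $S^{-1}\sigma(S^{-1})^*$ are diagonal. One example is $\sigma^{1/2}U$, where the unitary $U$ diagonalizes $\sigma^{-1/2}\rho\sigma^{-1/2}$. Up to rescaling of columns, every such $S$ has this form. The normalized columns $v_x$ of $S$ give Matsumoto's reverse test [3, 11]:
$$\rho=\sum_xp_x|v_x\rangle\langle v_x|,\qquad \sigma=\sum_xq_x|v_x\rangle\langle v_x|,\qquad \hat D_\alpha(\rho\|\sigma)=D_\alpha(p\|q), \tag{3}$$
where $p$ and $q$ are probability vectors. By data processing, $\hat D_\alpha\ge\bar D_\alpha$ for $\alpha\in(0,1)$.

Let $\kappa(\rho,\sigma)$ be the minimum of $\|S\|^2\|S^{-1}\|^2$ over these matrices. It equals $1$ for commuting states, is at most $\|\sigma\|\|\sigma^{-1}\|$, and is submultiplicative under tensor products.

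We need five known results. Here $A,B\ge0$ and $\alpha\in(0,1)$.

* **(A)** [8] Some orthogonal projector $Q$ satisfies $\operatorname{tr}A(1-Q)+\operatorname{tr}BQ\le\operatorname{tr}A^\alpha B^{1-\alpha}$.
* **(B)** If $\|X\|^2\le c$ and $XAX^*\le B$, then $XA^\alpha X^*\le c^{1-\alpha}B^\alpha$. This is Hansen's inequality [12] combined with operator monotonicity of the power.
* **(C)** [13, Theorem 3; 1, Proposition 2.2] For $s>0$ and $\eta\in(0,1)$ there is a state $\rho'$ with $F(\rho,\rho')\ge1-\eta$ and $\rho'\le(1-\eta)^{-1}\eta^{-1/s}2^{\tilde D_{1+s}(\rho\|\sigma)}\sigma$.
* **(D)** [14] For every channel $\mathcal E$ there is a channel $\mathcal R$ with $\mathcal R\mathcal E(\sigma)=\sigma$ and $-\log F(\rho,\mathcal R\mathcal E(\rho))\le D(\rho\|\sigma)-D(\mathcal E(\rho)\|\mathcal E(\sigma))$.
* **(E)** [15] A unital $*$-subalgebra invariant under $X\mapsto\sigma^{it}X\sigma^{-it}$, $t\in\mathbb R$, is the range of a conditional expectation $\mathbb E$ with $\operatorname{tr}\sigma\mathbb E(X)=\operatorname{tr}\sigma X$. Here $\mathbb E$ is a unital completely positive bimodule map.

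## 3 Conditions for exponentially accurate state transformation

### 3.1 One-shot bounds for approximate transformation

We start with a pure target. Each eigenvector of $\sigma_2$ receives its own test on the input. Eigenvectors of small total weight can use non-orthogonal projections, which separate the vectors $v_x$ perfectly. The normalization in (6) below is in the spirit of the Gram matrix criterion for transforming pure states [16].

**Lemma 3.1.** *Let $\rho_2=|\xi\rangle\langle\xi|$, $\kappa=\kappa(\rho_1,\sigma_1)$, $r>0$ and $0<t\le s$. Then $\varepsilon^2\le2\delta$, where*
$$\delta=\max\Big\{6^{1+r}\,2^{-r\big(\hat D^{(1)}_{1/(1+r)}-\tilde D^{(2)}_{1+r}\big)},\ \ 6^{1+s}(6\kappa)^{\frac st-1}\,2^{-s\big(\bar D^{(1)}_{1/(1+s)}-\tilde D^{(2)}_{1+t}\big)}\Big\}.$$

*Proof.* Write $\xi=\sum_k\sqrt{w_k}\,e_k$ with orthonormal $e_k$ and $\sigma_2e_k=\mu_ke_k$. Set
$$\lambda_k=\delta/\mu_k,\qquad \mu_*=(6\kappa)^{-1/u_t}2^{-\tilde D^{(2)}_{1+t}},\qquad J=\{k:\mu_k<\mu_*\}.$$
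By (2), $\sum_kw_k(\mu_*/\mu_k)^{u_t}=1/(6\kappa)$. Since $u_s\ge u_t$, this gives
$$\sum_{k\in J}w_k\le\frac1{6\kappa},\qquad \sum_{k\notin J}w_k\mu_k^{-u_s}\le(6\kappa)^{u_s/u_t-1}\,2^{u_s\tilde D^{(2)}_{1+t}}. \tag{4}$$

*Non-orthogonal tests.* Use (3) for the input pair, with $S$ attaining $\kappa$. For $k\in J$ define $L_kv_x=v_x$ if $p_x>\lambda_kq_x$, and $L_kv_x=0$ otherwise. Then $\|L_k\|^2\le\kappa$, $L_k\rho_1L_k^*\le\rho_1$ and $L_k\sigma_1L_k^*\le\sigma_1$. Moreover,
$$\|(1-L_k)\rho_1^{1/2}\|_2^2+\lambda_k\|L_k\sigma_1^{1/2}\|_2^2=\sum_x\min\{p_x,\lambda_kq_x\}\le\lambda_k^{u_r}\,2^{-u_r\hat D^{(1)}_{1/(1+r)}}. \tag{5}$$

*Normalization.* Put $u=u_s$, and define a seminorm $N$ and a linear map $\Psi$ by
$$N(X)^2=\operatorname{tr}\rho_1^{1-u}X\sigma_1^uX^*,\qquad \Psi(X)=\sum_{k\in J}w_k(X-L_k^*XL_k).$$
By (B), $L_k\rho_1^{1-u}L_k^*\le\kappa^u\rho_1^{1-u}$ and $L_k\sigma_1^uL_k^*\le\kappa^{1-u}\sigma_1^u$. Hence $N(L_k^*XL_k)\le\sqrt\kappa\,N(X)$. By (4), $\Psi$ therefore contracts both $N$ and the operator norm by a factor $1/3$.

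It follows that the Hermitian operator $M=\sum_{j\ge0}\Psi^j(1)$ satisfies $\frac12\le M\le\frac32$ and $N(M)\le\frac32N(1)$. The identity $M-\Psi(M)=1$ reads
$$\sum_{k\in J}w_kL_k^*ML_k+\sum_{k\notin J}w_kM=1. \tag{6}$$

*Orthogonal tests.* Let $C=M^{1/2}$, $\rho'=C\rho_1C$ and $\sigma'=C\sigma_1C$. Applying (B) with $X=C^{-1}$ gives $\rho'^{\,1-u}\le2^uC\rho_1^{1-u}C$ and $\sigma'^{\,u}\le2^{1-u}C\sigma_1^uC$. Thus
$$\operatorname{tr}\rho'^{\,1-u}\sigma'^{\,u}\le2N(M)^2\le\tfrac92N(1)^2.$$
For $k\notin J$, (A) now provides projectors $Q_k$ with
$$\operatorname{tr}\rho'(1-Q_k)+\lambda_k\operatorname{tr}\sigma'Q_k\le\tfrac92\,\lambda_k^{u_s}\,2^{-u_s\bar D^{(1)}_{1/(1+s)}}. \tag{7}$$

*The channel.* Let $W_k=CL_k$ for $k\in J$ and $W_k=Q_kC$ for $k\notin J$. Put
$$a_k=\|(W_k-C)\rho_1^{1/2}\|_2^2,\qquad b_k=\|W_k\sigma_1^{1/2}\|_2^2.$$
For $k\in J$ we use (2), (5) and $\|C\|^2\le\frac32$. For $k\notin J$ we use (4), (7) and the identity $(1+s)(u_s/u_t-1)=s/t-1$. By the choice of $\delta$,
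$$\sum_kw_k(a_k+\lambda_kb_k)\le\frac32\cdot\frac\delta6+\frac92\cdot\frac\delta6=\delta. \tag{8}$$

Define $V=\sum_k\sqrt{w_k}\,e_k\otimes W_k$. By (6),
$$1-V^*V=\sum_{k\notin J}w_kC(1-Q_k)C\ge0.$$
So the map $\mathcal F$ that applies $V$ and discards the second factor is trace non-increasing. By (8), $\operatorname{tr}\sigma_2^{-1}\mathcal F(\sigma_1)=\sum_kw_kb_k/\mu_k\le1$, and therefore $\mathcal F(\sigma_1)\le\sigma_2$. Finally,
$$\langle\xi|\mathcal F(\rho_1)|\xi\rangle\ge\|V\rho_1^{1/2}\|_2^2-\|(V-\xi\otimes C)\rho_1^{1/2}\|_2^2=1-\sum_{k\notin J}w_ka_k-\sum_kw_ka_k\ge1-2\delta.$$
The completion (1) finishes the proof. ∎

We reach mixed targets by purification. Uhlmann theorems for Rényi divergences are due to Mazzola, Sutter and Renner [17]. For tensor powers, an extension that works for all orders was given in [18]. We need the following dimension-free variant.

**Lemma 3.2.** *For every pair $(\rho,\sigma)$ there are a purification $\xi$ of $\rho$ and an invertible state $\check\sigma$ extending $\sigma$ such that*
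$$\tilde D_{1+t}(\xi\|\check\sigma)\le\tilde D_{1+s}(\rho\|\sigma)+c(s,t)\qquad\text{for all }0<t<s,$$
*where $c(s,t)$ depends only on $s$ and $t$.*

*Proof.* For $j\ge1$, choose a state $\rho_j\le\lambda_j\sigma$ with $F(\rho,\rho_j)\ge1-2^{-j}$ and with $\lambda_j$ minimal. Write $\tilde D=\tilde D_{1+s}(\rho\|\sigma)$. By (C), $\lambda_j\le2^{\tilde D+j/s+1}$.

Fix a purification $\xi\in\mathbb C^d\otimes\mathbb C^d$ of $\rho$. Uhlmann's theorem gives purifications $\xi_j$ of $\rho_j$ with $\|\xi-\xi_j\|^2\le2^{1-j}$. The operator
$$\tau=\sum_{j\ge1}\frac{|\xi_j\rangle\langle\xi_j|}{2j^2\lambda_j}$$
has first marginal $\tau_1\le\frac{\pi^2}{12}\sigma$. Hence $\check\sigma=\tau+(\sigma-\tau_1)\otimes1/d$ is an invertible extension of $\sigma$. It does not depend on $s$.

Let $\Pi_j$ project onto the eigenvalues of $\check\sigma$ that are at most $x_j=2^{-\tilde D-j/u_s}$. Then $\|\Pi_j\xi_j\|^2\le2j^2\lambda_jx_j\le4j^22^{-j}$, so $\|\Pi_j\xi\|^2\le12j^22^{-j}$. Consequently,
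$$\langle\xi|\check\sigma^{-u_t}|\xi\rangle\le x_1^{-u_t}+\sum_{j\ge1}12j^22^{-j}x_{j+1}^{-u_t}.$$
Since $u_t<u_s$, the right-hand side is $2^{u_t\tilde D}$ times a finite constant depending only on $s$ and $t$. Now use (2). ∎

### 3.2 Error exponents for asymptotic transformation

**Theorem 3.3 (Achievability for arbitrary sequences).** *For sequences of pairs $(\rho_i^n,\sigma_i^n)$ of arbitrary finite dimensions, let*
$$\bar d_1(\alpha)=\liminf_n\tfrac1n\bar D_\alpha(\rho_1^n\|\sigma_1^n),\qquad \tilde d_2(\alpha)=\limsup_n\tfrac1n\tilde D_\alpha(\rho_2^n\|\sigma_2^n).$$
*For every $s>0$ with $\tilde d_2(1+s)<\infty$,*
$$\liminf_{n\to\infty}-\frac1n\log\varepsilon_n\ge\frac s2\Big[\bar d_1\big(\tfrac1{1+s}\big)-\tilde d_2(1+s)\Big].$$

**Remark 3.4.** Under the hypotheses of [1, Theorem 3.4], for some $s>0$ the regularized sandwiched divergences of the input at order $1-s$ and of the target at order $1+s$ are separated by a gap $g>0$. The proof given there yields the exponent $sg/8$, using test-and-prepare channels. Since $\bar D_{1/(1+s)}\ge\tilde D_{1-s}$, Theorem 3.3 yields at least $sg/2$, using general channels. After optimization over $s$, it is tight for commuting inputs and pure targets in the setting of Theorem 3.5.

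*Proof.* Fix $t<s$ and purify the target by Lemma 3.2. Apply Lemma 3.1 with all three parameters equal to $t$, so that $\kappa$ drops out, and then discard the purifying system. Using $\hat D_{1/(1+t)}\ge\bar D_{1/(1+t)}\ge\bar D_{1/(1+s)}$, we get
$$-\log\varepsilon_n^2\ge t\Big[\bar D_{\frac1{1+s}}(\rho_1^n\|\sigma_1^n)-\tilde D_{1+s}(\rho_2^n\|\sigma_2^n)\Big]-O(1).$$
Divide by $n$, let $n\to\infty$, and then let $t\uparrow s$. ∎

For tensor powers, the non-orthogonal tests can do better. With $\kappa=\kappa(\rho_1,\sigma_1)$, define
$$\hat\gamma=\frac12\sup_{s>0}\,s\Big[\hat D^{(1)}_{\frac1{1+s}}-\tilde D^{(2)}_{1+s}\Big],$$
$$\gamma_\kappa=\frac12\sup_{0<t\le s}\Big\{s\Big[\bar D^{(1)}_{\frac1{1+s}}-\tilde D^{(2)}_{1+t}\Big]-\Big(\frac st-1\Big)\log\kappa\Big\}.$$
Both are at least as large as the exponent in Theorem 3.3.

**Theorem 3.5 (Error exponent for tensor powers).** *Let $\varepsilon_n$ be the optimal error for $(\rho_1^{\otimes n},\sigma_1^{\otimes n})\to(\rho_2^{\otimes n},\sigma_2^{\otimes n})$.*

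1. *For all pairs, $\liminf_n-\frac1n\log\varepsilon_n\ge\min\{\hat\gamma,\gamma_\kappa\}$.*
2. *If $\rho_2$ is pure and $\hat D_0^{(1)}\ne D^{(2)}_{\max}$, then $\limsup_n-\frac1n\log\varepsilon_n\le\hat\gamma$.*

*Under the hypotheses of part 2, the exponent therefore equals $\hat\gamma$ whenever $\gamma_\kappa\ge\hat\gamma$. This inequality holds if $\rho_1$ and $\sigma_1$ commute.*

*Proof.* Purify the $n$-copy target by Lemma 3.2. By continuity in the order, its divergence of order $1+t$ is at most $n\tilde D^{(2)}_{1+t}+o(n)$ for each $t>0$. Part 1 follows from Lemma 3.1 and $\kappa(\rho_1^{\otimes n},\sigma_1^{\otimes n})\le\kappa^n$, on optimizing $r$ and $(s,t)$ separately. For commuting inputs, the choice $t=s$ shows $\gamma_\kappa\ge\hat\gamma$.

For part 2 we may assume $\hat D_0^{(1)}<D^{(2)}_{\max}$, since otherwise $\hat\gamma=\infty$. Let $p,q,v_x$ be as in (3) for one input copy, and let $\xi,w_k,\mu_k,e_k$ be as in Lemma 3.1 for one target copy. For distributions $\nu$ on the support of $p$ and $\theta$ on the support of $w$, define
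$$f=D(\nu\|p)+D(\theta\|w),\qquad g=D(\nu\|q)+D(\theta\|w)+\sum_k\theta_k\log\mu_k.$$
Both functions are convex and continuous. The Gibbs variational principle and (2) give
$$\min(f+sg)=s\Big[\hat D^{(1)}_{\frac1{1+s}}-\tilde D^{(2)}_{1+s}\Big],\qquad \min g=\hat D_0^{(1)}-D^{(2)}_{\max}<0.$$
The second relation is Slater's condition, so Lagrange duality yields $\inf\{f:g<0\}=2\hat\gamma$.

Fix $(\nu,\theta)$ with $g<0$, and approximate them by $n$-types $\nu_n,\theta_n$ within the same supports. Let $\phi$ be the normalized sum of the vectors $e_{k_1}\otimes\dots\otimes e_{k_n}$ of type $\theta_n$. It is an eigenvector of $\sigma_2^{\otimes n}$ with eigenvalue $2^{n\sum_k\theta_k\log\mu_k+o(n)}$, and
$$b:=|\langle\phi|\xi^{\otimes n}\rangle|^2=2^{-nD(\theta\|w)+o(n)}.$$

Let $\mathcal E$ be an optimal channel and let $\mathcal T$ be the type class of $\nu_n$. Let $\omega$ be the uniform average over $x\in\mathcal T$ of the outputs of $\mathcal E$ on $v_{x_1}\otimes\dots\otimes v_{x_n}$. By (3),
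$$q^{\otimes n}(\mathcal T)\,\omega\le\sigma_2^{\otimes n},\qquad p^{\otimes n}(\mathcal T)\,\omega\le\mathcal E(\rho_1^{\otimes n}).$$
The first inequality gives $\langle\phi|\omega|\phi\rangle\le2^{ng+o(n)}b\le b/4$ for large $n$.

Measure the projector onto $\phi$. Data processing and the inequality $|\sin a-\sin a'|\le\sin|a-a'|$ on $[0,\pi/2]$ show that
$$P(\omega,\rho_2^{\otimes n})\ge\sqrt b-\sqrt{b/4}=\sqrt b/2.$$
The second inequality now gives
$$\varepsilon_n^2=\operatorname{tr}\mathcal E(\rho_1^{\otimes n})(1-\rho_2^{\otimes n})\ge p^{\otimes n}(\mathcal T)\,b/4=2^{-nf+o(n)}.$$
Taking the infimum over $(\nu,\theta)$ proves part 2. ∎

The exact formula extends beyond commuting inputs.

**Corollary 3.6.** *Let $\rho_2$ be pure and not commute with $\sigma_2$. Let $(\rho_0,\sigma_0)$ be an invertible commuting pair such that $\rho_0\sigma_0^{-1}$ has simple spectrum and $D(\rho_0\|\sigma_0)>D^{(2)}$. Then for every $(\rho_1,\sigma_1)$ in a neighbourhood of $(\rho_0,\sigma_0)$, the error exponent exists and equals $\hat\gamma$.*

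*Proof.* Taking $\nu=q$ in the variational formula above shows $s\hat D^{(1)}_{1/(1+s)}\le D(q\|p)$, which is bounded near $(\rho_0,\sigma_0)$. Also $s\tilde D^{(2)}_{1+s}\ge sD^{(2)}>0$. The supremum defining $\hat\gamma$ can thus be restricted to a fixed bounded interval, and $\hat\gamma$ is continuous near $(\rho_0,\sigma_0)$.

At $(\rho_0,\sigma_0)$ the supremum is positive, so it is attained at some $s>0$. By (2) and the power mean inequality, $\tilde D^{(2)}_{1+t}$ is strictly increasing in $t$. Since $\kappa=1$ at this point, the choice $t=s/2$ gives $\gamma_\kappa>\hat\gamma$.

Simplicity of the spectrum lets us choose the vectors $v_x$ continuously, so $\kappa\to1$ as $(\rho_1,\sigma_1)\to(\rho_0,\sigma_0)$. The strict inequality therefore persists nearby. Finally, $\hat D_0^{(1)}=0<D^{(2)}_{\max}$, so Theorem 3.5 applies. ∎

For non-commuting states, $\hat D_\alpha>\bar D_\alpha$ for all $\alpha\in(0,1)$ [19]. For the non-commuting inputs close to $(\rho_0,\sigma_0)$, the exact exponent is thus strictly larger than the expression with the Petz divergence, which governs hypothesis testing.

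### 3.3 Transformation at equal relative entropy

**Theorem 3.7 (Rigidity).** *For all dimensions $d_1,d_2$ there is $k=k(d_1,d_2)$ with the following property. Let $(\rho_i,\sigma_i)$ be pairs on $\mathbb C^{d_i}$ with $\sigma_i$ invertible and $D^{(1)}=D^{(2)}$. Then exactly one of the following holds.*

1. *Each pair can be transformed exactly into the other by a channel acting on one copy.*
2. *The optimal error for $n$ copies satisfies $\varepsilon_n\ge n^{-k}$ for all sufficiently large $n$.*

Together with Theorem 3.3 and the strong converse [1, Theorem 3.6], this gives the sharp criterion.

**Corollary 3.8.** *For tensor powers of two pairs with $\sigma_1,\sigma_2$ invertible, the following are equivalent.*

1. *The error $\varepsilon_n$ is exponentially small.*
2. *The error $\varepsilon_n$ decays faster than every power of $n$ along some subsequence.*
3. *Either $D^{(1)}>D^{(2)}$, or a channel maps $(\rho_1,\sigma_1)$ exactly to $(\rho_2,\sigma_2)$.*

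Steps 1 and 4 of the proof adapt Petz's theory of sufficiency [20], using Kosaki's quadratic form [21] and a stability argument of the kind found in [22]. Steps 2 and 3 turn approximate statements about $n$ copies into exact identities for one copy.

*Proof of Theorem 3.7.* Put $\delta_n=\varepsilon_n+e^{-n}$. Call a number, or an operator measured in $\|\cdot\|_2$, *small* if it is $O(n^a\delta_n^b)$. Here $a,b>0$ may depend on the indices in the expression but not on the states. We write $\approx$ for equality up to a small term. Smallness is preserved by finite sums, square roots and polynomial factors. The degrees of all polynomial bounds below are independent of the states.

Write $\boldsymbol\rho_i=\rho_i^{\otimes n}$ and $\boldsymbol\sigma_i=\sigma_i^{\otimes n}$, and let $\Pi_i$ be the support projector of $\boldsymbol\rho_i$. Let $\mathcal E$ be an optimal channel with Stinespring isometry $V$, and put $\zeta=\boldsymbol\rho_1^{1/2}$. Output operators act trivially on the environment. If $\|A\|$ is polynomially bounded, then
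$$\langle V\zeta,AV\zeta\rangle\approx\operatorname{tr}\boldsymbol\rho_2A \tag{9}$$
in the Hilbert–Schmidt inner product. In particular, $\Pi_2V\zeta\approx V\zeta$.

Fannes' inequality and $\|\log\boldsymbol\sigma_2\|=O(n)$ give $D(\mathcal E(\boldsymbol\rho_1)\|\boldsymbol\sigma_2)\approx nD^{(2)}=nD^{(1)}$. By (D), there is a reverse channel that maps $\boldsymbol\sigma_2$ to $\boldsymbol\sigma_1$ exactly and $\boldsymbol\rho_2$ to $\boldsymbol\rho_1$ with small error. All estimates below therefore also hold with the two pairs exchanged.

*Step 1: the isometry approximately intertwines the derivatives of $\boldsymbol\sigma^t\boldsymbol\rho^{-t}$.* On operators satisfying $X=X\Pi_i$, define
$$K_iX=(\ln\boldsymbol\sigma_i)X-X\ln\boldsymbol\rho_i,\qquad \langle X,X'\rangle_i=\operatorname{tr}\boldsymbol\rho_iX^*X'.$$
The map $K_i$ is self-adjoint for this inner product, and $\|K_iX\|\le cn\|X\|$ for a constant $c$. Also $\langle\Pi_i,K_i\Pi_i\rangle_i=-nD^{(i)}\ln2$. Let $Y_{i,j}=K_i^j\Pi_i$, which is the $j$th derivative of $\boldsymbol\sigma_i^t\boldsymbol\rho_i^{-t}$ at $t=0$. We claim that
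$$Y_{2,j}V\zeta\approx VY_{1,j}\zeta\qquad(j\ge0). \tag{10}$$

For $y\in\mathbb R$ and any operator $X$, let
$$G_{i,y}(X)=\|(1-X)\boldsymbol\rho_i^{1/2}\|_2^2+e^y\operatorname{tr}\boldsymbol\sigma_iXX^*.$$
Put $\ell(x)=1/(1+e^x)$, $X_{i,y}=\ell(K_i+y)\Pi_i$ and $g_i(y)=1-\langle\Pi_i,X_{i,y}\rangle_i$. Completing the square gives $G_{i,y}(X_{i,y})=g_i(y)$ and
$$G_{i,y}(X)\ge G_{i,y}(X\Pi_i)\ge g_i(y)+\|(X-X_{i,y})\boldsymbol\rho_i^{1/2}\|_2^2. \tag{11}$$

We need a bound on $\|X_{i,y}\|$. Write $\ell'(x)=\int\varphi(t)e^{\mathrm itx}\,dt$ with $\varphi\in L^1$. Then
$$X_{i,y}=\ell(y)\Pi_i+\int\varphi(t)e^{\mathrm ity}\,\frac{(e^{\mathrm itK_i}-1)\Pi_i}{\mathrm it}\,dt.$$
The maps $e^{\mathrm itK_i}$ preserve the operator norm, so the fraction has norm at most $cn$. Hence $\|X_{i,y}\|=O(n)$, uniformly in $y$.

Let $X=X_{2,y}$ and $X'=V^*XV$. Since $\mathcal E(\boldsymbol\sigma_1)=\boldsymbol\sigma_2$ exactly, we have $\operatorname{tr}\boldsymbol\sigma_2XX^*\ge\operatorname{tr}\boldsymbol\sigma_1X'X'^*$. By (9),
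$$\|(1-X)\boldsymbol\rho_2^{1/2}\|_2^2\approx\|(1-X')\zeta\|_2^2+\|(1-VV^*)XV\zeta\|_2^2.$$
Combining these two facts with (11) for $X'$ gives, uniformly in $y$,
$$\|X_{2,y}V\zeta-VX_{1,y}\zeta\|_2^2\le g_2(y)-g_1(y)+\text{small}. \tag{12}$$

Now define
$$h_j(x)=\int_{\mathbb R}y^j\big(\ell(y)-\ell(x+y)\big)\,dy.$$
We have $h_j(0)=0$ and $h_j'(x)=\int(y-x)^j(-\ell'(y))\,dy$. So $h_j$ is a polynomial of degree exactly $j+1$, and $h_0(x)=x$. For $|x|\le cn$, restricting the integral to $I=[-(c+2)n,(c+2)n]$ changes it by $O(n^je^{-2n})$. Therefore
$$\int_I(g_2-g_1)\,dy\approx n\big(D^{(1)}-D^{(2)}\big)\ln2=0,$$
and the left-hand side of (12) has small integral over $I$.

The operator $\int_Iy^j(\ell(y)\Pi_i-X_{i,y})\,dy$ differs from $h_j(K_i)\Pi_i$ by an operator that has polynomial operator norm and is small for $\langle\cdot,\cdot\rangle_i$. Using (9), $\Pi_2V\zeta\approx V\zeta$ and Cauchy–Schwarz on $I$, we obtain
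$$\big(h_j(K_2)\Pi_2\big)V\zeta\approx V\big(h_j(K_1)\Pi_1\big)\zeta.$$
Since $1,h_0,h_1,\dots$ span all polynomials, (10) follows.

*Step 2: products.* For real $s,t$ define the single-copy operators
$$y_i(t)=\sigma_i^t\rho_i^{-t},\qquad z_i(s,t)=y_i(s)^*y_i(t).$$
Fix $j,j'$ and let $Z_i=Y_{i,j}^*Y_{i,j'}$. This is a mixed derivative of $z_i(s,t)^{\otimes n}$ at the origin.

We have $Z_1\zeta=\zeta B$, where $B=\zeta^{-1}Z_1\zeta$ is the same derivative of $\big(\rho_1^{-1/2}z_1(s,t)\rho_1^{1/2}\big)^{\otimes n}$. Each tensor factor is a projector at the origin, so the Leibniz rule gives $\|B\|=O(n^{j+j'})$. By (10),
$$\langle VZ_1\zeta,Z_2V\zeta\rangle=\langle Y_{2,j}V\zeta B,\,Y_{2,j'}V\zeta\rangle\approx\langle Y_{1,j}\zeta B,\,Y_{1,j'}\zeta\rangle=\|Z_1\zeta\|_2^2.$$
With (9), this yields
$$\|Z_2V\zeta-VZ_1\zeta\|_2^2\approx\|Z_2\boldsymbol\rho_2^{1/2}\|_2^2-\|Z_1\boldsymbol\rho_1^{1/2}\|_2^2.$$
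The same identity for the reverse channel shows that the right-hand side is bounded above by a small term. Hence $Z_2V\zeta\approx VZ_1\zeta$.

This property extends to products. If $W_2V\zeta\approx VW_1\zeta$ and $\|W_2\|$ is polynomially bounded, then
$$W_2Z_2V\zeta\approx W_2V\zeta B\approx VW_1\zeta B=VW_1Z_1\zeta.$$
By induction and (9), corresponding products $W_i$ of any fixed number of operators $Y_{i,j}^*Y_{i,j'}$ satisfy
$$\operatorname{tr}\boldsymbol\rho_1W_1\approx\operatorname{tr}\boldsymbol\rho_2W_2. \tag{13}$$

*Step 3: from $n$ copies to one.* For $l\ge1$ consider
$$m_{i,l}(s_1,t_1,\dots,s_l,t_l)=\operatorname{tr}\rho_i\,z_i(s_1,t_1)\cdots z_i(s_l,t_l).$$
These functions extend to entire functions and equal $1$ at the origin. By (13), every Taylor coefficient of $m_{1,l}^n-m_{2,l}^n$ at the origin is small.

The Taylor coefficients of the differences $m_{1,l}-m_{2,l}$ are fixed polynomials in the entries of $\rho_i$, $\ln\rho_i$, $\ln\sigma_i$ and the support projectors of the $\rho_i$. By Hilbert's basis theorem, there is $l_0=l_0(d_1,d_2)$ such that they all vanish once those with $l\le l_0$ and order at most $l_0$ vanish.

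Suppose that they do not all vanish. Then for some $l\le l_0$, a nonzero coefficient $\beta$ of lowest order in $m_{1,l}-m_{2,l}$ has order at most $l_0$. The corresponding coefficient of $m_{1,l}^n-m_{2,l}^n$ is exactly $n\beta$. Hence $n|\beta|=O(n^a\delta_n^b)$, with $(a,b)$ in a finite list determined by $l_0$. This is alternative 2.

*Step 4: the single-copy channel.* In the remaining case, $m_{1,l}=m_{2,l}$ for all $l$. Let $\mathcal A_i$ be the unital $*$-algebra generated by the $y_i(t)$.

Since $y_i(t)=y_i(t)y_i(0)^*$, every nonempty word in these generators and their adjoints can be written as $y_i(s)\,w\,y_i(t)^*$, where $w$ is a possibly empty product of the $z_i$. From $\sigma_iy_i(s)=y_i(s+1)\rho_i$ we get
$$\operatorname{tr}\sigma_i\,y_i(s)\,w\,y_i(t)^*=\operatorname{tr}\rho_i\,w\,z_i(t,s+1).$$
Corresponding words thus have equal expectations in $\sigma_1$ and $\sigma_2$. Both states are faithful, so $y_2(t)\mapsto y_1(t)$ extends to a $*$-isomorphism $\Theta:\mathcal A_2\to\mathcal A_1$ with $\operatorname{tr}\sigma_1\Theta(X)=\operatorname{tr}\sigma_2X$.

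For real $r$ we have $\sigma_2^ry_2(t)\sigma_2^{-r}=y_2(t+r)y_2(-r)^*$. Hence $\mathcal A_2$ is invariant under conjugation by real powers of $\sigma_2$, and by analyticity also under imaginary powers. Take $\mathbb E$ from (E) and set $\Phi=\Theta\circ\mathbb E$. This map is unital and completely positive, and $\operatorname{tr}\sigma_1\Phi(X)=\operatorname{tr}\sigma_2X$.

With $c_i=y_i(-\frac12)$ we have $\rho_i=c_i^*\sigma_ic_i$. The bimodule property then gives
$$\operatorname{tr}\rho_1\Phi(X)=\operatorname{tr}\sigma_1\Phi(c_2Xc_2^*)=\operatorname{tr}\rho_2X.$$
So the adjoint of $\Phi$ maps $(\rho_1,\sigma_1)$ to $(\rho_2,\sigma_2)$. By symmetry, alternative 1 holds. It implies $\varepsilon_n=0$, so the two alternatives exclude each other. ∎

**Remark 3.9.** No single $k$ works in all dimensions. Let $p_1\ne p_2$ have full support on $\{1,\dots,m+2\}$ and the same first $m\ge1$ moments. Put $q_i(j)=2^{-j}p_i(j)$, and add a symbol $0$ with $p_i(0)=0$ that carries the remaining mass of $q_i$. The two pairs have equal relative entropies. Their Rényi divergences differ at some order, so they are not interconvertible.

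The characteristic functions of the $p_i$ differ by $O(|\theta|^{m+1})$, and their moduli are at most $e^{-c\theta^2}$ on $[-\pi,\pi]$ for some $c>0$. By Fourier inversion, the $n$-fold convolutions $P_i$ differ pointwise by $O(n^{-m/2})$.

Given a string without zeros and with sum $j$, accept it with probability $\min\{1,P_2(j)/P_1(j)\}$. On acceptance, output a sample of $p_2^{\otimes n}$ conditioned on the sum $j$. This maps $q_1^{\otimes n}$ below $q_2^{\otimes n}$. After the completion (1), the trace distance error is $O(n^{1-m/2})$.

## 4 Rates at a prescribed error exponent

For $E>0$, let $R_n(E)$ be the largest $m/n$ such that $n$ input copies can be transformed into $m$ target copies with purified distance at most $2^{-nE}$.

**Theorem 4.1.** *If $\rho_2\ne\sigma_2$, then*
$$\liminf_{n\to\infty}R_n(E)\ge R^*:=\sup_{s>0}\frac{\bar D^{(1)}_{1/(1+s)}-2E/s}{\tilde D^{(2)}_{1+s}}.$$
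*If moreover $\rho_1$ commutes with $\sigma_1$ and $\rho_2$ is pure, then $R_n(E)\to R^*$.*

*Proof.* For $0<R<R^*$, Theorem 3.3 with $\lfloor Rn\rfloor$ target copies gives an exponent larger than $E$.

For the converse, let $R>R^*$. Taking $s\to\infty$ in the definition of $R^*$ shows $\hat D_0^{(1)}<RD^{(2)}_{\max}$. The proof of Theorem 3.5(2) applies to $\lfloor Rn\rfloor$ target copies, with the terms containing $\theta$ multiplied by $R$. It bounds twice the exponent by the supremum of
$$s\big[\bar D^{(1)}_{1/(1+s)}-R\tilde D^{(2)}_{1+s}\big].$$
This continuous function of $s$ is everywhere below $2E$. It tends to $0$ as $s\to0$ and to $-\infty$ as $s\to\infty$, so its supremum is below $2E$. Thus $\lfloor Rn\rfloor$ copies are unattainable for large $n$. Larger numbers of copies are unattainable too, since copies can be discarded. ∎

## 5 Applications to resource theories

In the resource theory of athermality, $\sigma_1=\sigma_2$ is a Gibbs state, and the relative entropy is proportional to the excess free energy. Theorem 3.7 shows that two states of equal free energy are connected with superpolynomial accuracy only if Gibbs-preserving maps already interconvert single copies. Thermal operations preserve the Gibbs state, so the same polynomial lower bound on the error applies to them.

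Theorem 4.1 gives the exact trade-off between yield and error exponent, in purified distance, when Gibbs-preserving maps prepare a pure superposition of energy levels from a state without energy coherence. Corollary 3.6 describes how the exponent changes when a small amount of coherence is added to a generic input of this kind.

## 6 Discussion

Corollary 3.8 settles when tensor powers of dichotomies with invertible second states can be transformed with exponentially small error. It does not decide when the error merely tends to zero at equal relative entropies. We have also not estimated $k(d_1,d_2)$.

Our determination of the error exponent is partial. The exact value is not established here for general mixed targets, for pure targets with $\gamma_\kappa<\hat\gamma$, or for the trace distance. Some restriction such as $\gamma_\kappa\ge\hat\gamma$ is unavoidable. As $\alpha\to1$, the geometric divergence tends to the Belavkin–Staszewski entropy, which can exceed $D$, so $\hat\gamma$ can be positive even when the error tends to one. A general formula for pure targets must therefore interpolate between the Petz divergence of the Hoeffding bound and the geometric divergence found here.
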